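\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{mathtools}
\usepackage{amssymb}

\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{problem}{\textbf{Problem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{corollary}{\textbf{Corollary}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newcommand{\tr}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf
Limits of Resilience Guarantees for Optimal Output Regulators Under Denial-of-Service Attacks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Chakraborty, Gao, Vamvoudakis and Jiang gave an explicit number $T^\star$ such that the optimal internal-model regulator of a discrete-time single-input plant, holding its last data during denial-of-service (DoS), is stable when on average at most one packet in $T>T^\star$ is lost. Their simulation suggests that $T^\star$ is very conservative. We show, for constant references, that in the worst case it can hardly be improved. Fix any $\varepsilon\in(0,1)$. First, some regulators of first-order plants are destabilized by single losses at least $(1-\varepsilon)T^\star$ steps apart. Second, when the plant order is part of the input, it is NP-hard to distinguish regulators that withstand every attack with $T\geq10$ from regulators that are destabilized by single losses at least $(T^\star)^{1-\varepsilon}$ steps apart. This holds even if the plant is open-loop stable and the model and exact Riccati solution are given.
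\end{abstract}

\section{INTRODUCTION}

A denial-of-service (DoS) attack interrupts the exchange of data in a feedback loop. Following \cite{depersis}, resilience is usually measured by the average fraction $1/T$ of time that can be denied without loss of stability. This fraction can be enlarged by adding a predictor \cite{feng} or by designing the controller for a prescribed attack \cite{gao25}. For a given controller, it is estimated by Lyapunov arguments, as the authors in \cite{gao22} did for learning-based output regulation.

The authors in \cite{source} treated discrete-time plants. They learned the optimal internal-model regulator by policy iteration and proved stability for $T>T^\star$, where $T^\star$ is computed from the Riccati solution. However, their inverted pendulum has $T^\star\approx6.3\times10^6$, although it tracks its reference in a simulation with $T=10$. A gap between certified and observed attack budgets is also reported in \cite{haroon}. Finer tests based on the joint spectral radius and sums of squares exist for related loss models \cite{vreman}. One may therefore hope for an efficient procedure that replaces $T^\star$ by a number near the true threshold.

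The closest complexity results do not exclude this. The joint spectral radius is NP-hard to approximate when the accuracy is part of the input \cite{tsitsiklis}, but for a pair of matrices any fixed relative accuracy is attainable in polynomial time \cite{nesterov}. The authors in \cite{jungers} proved that stability under switching delays is NP-hard. Their reduction uses as many inputs as states and a gain that depends on the delay, and it gives no gap in the tolerable rate of faults.

In this paper, we prove two worst-case limits for the regulator of \cite{source} with a constant reference. The first is that $T^\star$ cannot be multiplied by any constant below one. The second is our main result. Unless $\mathrm P=\mathrm{NP}$, for every $\varepsilon\in(0,1)$, any valid bound computed in polynomial time exceeds $(T^\star)^{1-\varepsilon}$ on infinitely many regulators, of growing order, whose true threshold is at most $10$. It does not help to restrict the attacker to periodic losses of single packets. To our knowledge, no inapproximability result for the tolerable DoS duration has been published.

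The proof borrows several classical devices. These are the graph of compatible literals \cite{karp}, the encoding of a graph by distinct differences \cite{codenotti}, the norm of Rota and Strang \cite{rota}, and inverse optimal control \cite{kalman}. Our contribution is a single-input optimal loop in which satisfiability separates very sparse attacks from arbitrarily long bursts.

Section~\ref{sec:prelim} recalls the regulator and the bound $T^\star$. Section~\ref{sec:limits} states both limits and proves the first. Section~\ref{sec:construction} constructs the hard instances. Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:conc} concludes.

\textbf{Facts and notations:} We write $|\cdot|$ for the Euclidean norm and its induced norm, and $|\cdot|_\infty$ for the maximum norm. For $\Pi\succ0$, $|x|_\Pi^2=x^\tr\Pi x$. The all-ones vector is $\one$ and the first unit vector is $\mathbf e_1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and logarithms are natural. By the Enestr\"om--Kakeya theorem, a polynomial whose coefficients are positive and strictly decrease from the leading one has all its roots in the open unit disk.

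\section{Preliminaries and problem formulation}\label{sec:prelim}

We study a plant with scalar input $u_k$, scalar error $e_k$ and constant exogenous signal $w$, together with its internal model:
\begin{align*}
x_{k+1}&=Ax_k+Bu_k+Dw,\qquad x_k\in\mathbb R^n,\\
e_k&=Cx_k+Fw,\\
z_{k+1}&=z_k+\mathcal G_2e_k,\qquad \mathcal G_2\neq0.
\end{align*}
This is the case $E=1$ of \cite{source}, which includes its example.

\begin{assumption}\label{as:plant}
$(A,B)$ is stabilizable and $\left[\begin{smallmatrix}A-I&B\\C&0\end{smallmatrix}\right]$ is invertible. \hfill$\square$
\end{assumption}

Let $\zeta=[x^\tr\ z]^\tr$ and
\[
\bar A=\begin{bmatrix}A&0\\\mathcal G_2C&1\end{bmatrix},\quad
\bar B=\begin{bmatrix}B\\0\end{bmatrix},\quad
A_o=\begin{bmatrix}A&0\\0&1\end{bmatrix}.
\]
For $Q\succ0$, let $P^\star$ be the unique positive definite solution of the Riccati equation
\begin{equation}
|\zeta|_{P^\star}^2=|\zeta|_Q^2+\min_u\big(u^2+|\bar A\zeta+\bar Bu|_{P^\star}^2\big),\quad\forall\zeta. \label{eq:ric}
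\end{equation}
The minimizer is $u=-K^\star\zeta$, and we set $A_c=\bar A-\bar BK^\star$. A \emph{regulator} is a tuple $(A,B,C,\mathcal G_2,Q,P^\star,K^\star)$ of this kind.

An attack declares each instant allowed or denied. We start the clock at an allowed instant, and let $\ell(k)$ be the last allowed instant up to $k$. Both channels hold their data, so that $u_k=-K^\star\zeta_{\ell(k)}$ and $z_{k+1}=z_k+\mathcal G_2e_{\ell(k)}$. Holding does not alter the constant steady state. After subtracting it, we may take $w=0$, and the loop becomes
\begin{equation}
\zeta_{k+1}=A_o\zeta_k+(A_c-A_o)\zeta_{\ell(k)}. \label{eq:loop}
\end{equation}

\begin{assumption}(\textit{DoS Duration})\label{as:dur}
For some $T>1$ and $\kappa>0$, every interval $[k_1,k_2)$ contains at most $\kappa+(k_2-k_1)/T$ denied instants. \hfill$\square$
\end{assumption}

Theorem III.1 of \cite{source} states that \eqref{eq:loop} is globally asymptotically stable under Assumption~\ref{as:dur} whenever
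\begin{equation}
T>T^\star\coloneqq1+\frac{\log(1+\omega_2)}{-\log(1-\omega_1)}, \label{eq:Tstar}
\end{equation}
where, with $\tilde D=\bar A-A_o$,
\begin{align*}
\omega_1&=\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P^\star)},\qquad
\omega_2=\frac{\alpha_1+4\alpha_2}{\lambda_{\min}(P^\star)},\\
\alpha_1&=1+2|K^{\star\tr}\bar B^\tr P^\star\bar BK^\star|^2+2|\bar A^\tr P^\star\bar A|^2,\\
\alpha_2&=2+4|K^{\star\tr}\bar B^\tr P^\star\bar BK^\star|^2+4|\tilde D^\tr P^\star\tilde D|^2.
\end{align*}

\begin{definition}
For an integer $N\geq2$, an attack is \emph{$N$-sparse} if it is periodic and its denied instants are at least $N$ apart. An attack \emph{destabilizes} a regulator if \eqref{eq:loop} has an unbounded solution. A number $\hat T$ is a \emph{valid bound} for a regulator if no $N$-sparse attack with $N>\hat T$ destabilizes it. A regulator is \emph{resilient} if \eqref{eq:loop} is exponentially stable under every attack satisfying Assumption~\ref{as:dur} with $T\geq10$, whatever $\kappa$ is. \hfill$\square$
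\end{definition}

An $N$-sparse attack satisfies Assumption~\ref{as:dur} with $\kappa=1$ and $T=N$. It also satisfies the frequency assumption of \cite{source} with $\tau_D=N$ and any $\eta\geq1$. Validity is thus a weak requirement, met by $T^\star$ and by every bound that could replace it in \eqref{eq:Tstar}.

\begin{problem}\label{prb}
Determine how far below $T^\star$ a valid bound can be guaranteed to lie, and how much of the difference can be recovered in polynomial time. \hfill$\square$
\end{problem}

\section{Limits of resilience analysis under DoS attacks}\label{sec:limits}

We first show that \eqref{eq:Tstar} is sharp, including its constant.

\begin{theorem}\label{th:sharp}
For every $\varepsilon\in(0,1)$, there is a regulator with $n=1$ that is destabilized by an $N$-sparse attack with $N\geq(1-\varepsilon)T^\star$.
\end{theorem}

\begin{proof}
Take $C=1$ and $\mathcal G_2=-h^2$. We will choose $h>0$ small, then the scalar $A$ large, and finally $B$ large. Define $P$ by
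\[
|\zeta|_P^2=A^{-2}\big[(x-hz)^2+z^2\big],
\]
and define the symmetric matrix $Q$ by \eqref{eq:ric} with $P^\star=P$. As $B\to\infty$, the minimizing input enforces $x_{k+1}=hz_{k+1}$. Hence
\[
A_c\to ab^\tr,\qquad a=[h\ \ 1]^\tr,\quad b=[-h^2\ \ 1]^\tr,
\]
and $A^2Q$ tends to the matrix of the form
\[
(x-hz)^2+z^2-(z-h^2x)^2.
\]
This matrix has determinant $2h^3-h^4-h^6$ and trace $1+O(h)$. Thus $Q\succ0$ for large $B$, so we have a regulator, and in the limit $\omega_1=2h^3(1+O(h))$.

The matrices $\bar A$, $\tilde D$ and $\bar BK^\star=\bar A-A_c$ have norm $O(A)$, while $A^2P=I+O(h)$. Therefore $\omega_2=\Theta(A^2)$ and
\begin{equation}
\lim_{B\to\infty}T^\star=(1+O(h))\,h^{-3}(\log A+O(1)). \label{eq:Tlim}
\end{equation}

Let $\rho=b^\tr a=1-h^3$, and let $N$ be the largest integer with $\rho^NAh^6\geq2$. Then
\begin{equation}
N=(1+O(h))\,h^{-3}\big(\log A+O(\log(1/h))\big). \label{eq:Nlim}
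\end{equation}
Deny the instants $k\equiv-1\pmod N$. By \eqref{eq:loop}, the transition matrix over one period is $[A_c+A_o(A_c-I)]A_c^{N-2}$. Its limit as $B\to\infty$ has rank one, with eigenvalue
\[
\rho^{N-3}\big(\rho^2-h^3b^\tr A_oa\big)=\rho^{N-3}(Ah^6+\rho^2-h^3)\geq2.
\]
So the attack is destabilizing for large $B$. Comparing \eqref{eq:Tlim} and \eqref{eq:Nlim} completes the proof.
\end{proof}

Theorem~\ref{th:sharp} leaves open the possibility of recognizing the regulators for which $T^\star$ is loose. The next theorem addresses this second part of Problem~\ref{prb}.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ with the following property. Given a 3-SAT formula $\mathcal F$ with $m\geq3$ clauses and a perfect square $N\geq4$, one can compute, in time polynomial in $m$ and $N$, a regulator with rational entries such that:
\begin{enumerate}
\item $A$ is Schur, $(A,B)$ is controllable, and both $n$ and $T^\star$ lie in $[N,\,m^cN\log N]$;
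\item if $\mathcal F$ is unsatisfiable, the regulator is resilient;
\item if $\mathcal F$ is satisfiable, an $N$-sparse attack destabilizes it.
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:construction}. We first draw its consequences for regulators with rational entries.

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish resilient regulators from those destabilized by an $N$-sparse attack with $N>(T^\star)^{1-\varepsilon}$. Moreover:
\begin{enumerate}
\item Unless $\mathrm P=\mathrm{NP}$, every polynomial-time algorithm that outputs valid bounds returns $\hat T>(T^\star)^{1-\varepsilon}$ for infinitely many resilient regulators.
\item Consider any system of certificates for valid bounds that have polynomial length and are checked in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, infinitely many resilient regulators have no certificate for any $\hat T\leq(T^\star)^{1-\varepsilon}$.
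\item Unless 3-SAT with $m$ clauses is solvable in time $2^{O(\sqrt m)}$, the conclusion of 1) holds with $T^\star/(\log T^\star)^{2c+2}$ in place of $(T^\star)^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $N=m^{2j}$, with $j$ depending only on $\varepsilon$ and so large that $(m^cN\log N)^{1-\varepsilon}<N$ for all $m\geq3$. Then Theorem~\ref{th:main} is a polynomial-time reduction with $(T^\star)^{1-\varepsilon}<N$, which proves NP-hardness.

If $\mathcal F$ is satisfiable, every valid bound is at least $N$. If the conclusion of 1) failed, then for all large $m$ the test $\hat T<N$ would decide unsatisfiability. If that of 2) failed, a certificate for some $\hat T<N$ would witness unsatisfiability.

For 3), take $N=4^{\lceil\sqrt m\rceil}$. Then $N\leq T^\star\leq N(\log N)^{2c+1}$, so $T^\star/(\log T^\star)^{2c+2}<N$. The same test now runs in time $2^{O(\sqrt m)}$.
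\end{proof}

The hypothesis in 3) follows from the exponential time hypothesis \cite{ipz}.

\section{Construction of the hard regulators}\label{sec:construction}

We first build a scalar recursion that can grow only if its update times describe a satisfying assignment. The plant interleaves $N$ copies of this recursion, so an attack on one copy touches at most one packet in $N$. A held input must leave constant signals unchanged, and we meet this requirement by coupling the copies through their mean. Finally, we find a weight $Q$ for which the resulting gain is optimal.

\subsection{Encoding a formula in update times}

Number the literal occurrences of $\mathcal F$ by $v=1,\dots,3m$, and let $\mathrm{cl}(v)\in\mathbb Z/m\mathbb Z$ be the clause of $v$. Two occurrences are \emph{compatible} unless one is the negation of the other. With $G=36m^2$, set
\begin{gather*}
a_v=v+Gv^2+G^2v^3,\qquad \bar a=a_{3m},\\
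H=(m+1)\bar a,\quad L=(m+2)\bar a,\quad p=(m+1)L.
\end{gather*}
Note that $10^4m^7\leq p=O(m^9)$.

A sum of two or of three numbers $a_v$ determines the first three power sums of the indices, by division by $G$. By Newton's identities, it determines the indices up to order. In particular,
\begin{multline}
a_{v_1}+a_{v_2}-a_{v_3}-a_{v_4}=a_v-a_{v'}\\
\Longrightarrow\ \{v_1,v_2\}\cap\{v_3,v_4\}\neq\emptyset. \label{eq:B3}
\end{multline}

For $l=1,\dots,m$, let $J_l$ be the set of numbers $lL+a_v-a_{v'}$ with $v,v'$ compatible and $\mathrm{cl}(v)=\mathrm{cl}(v')+l$. The sets $J_l\subset(lL-\bar a,lL+\bar a)$ are disjoint. An index $j$ of an increasing integer sequence $(t_j)$ is \emph{full} if $t_j-t_{j-l}\in J_l$ for all $l=1,\dots,m$.

\begin{lemma}\label{lem:code}
If $\mathcal F$ is satisfiable, there is a sequence $(t_j)_{j\in\mathbb Z}$ with $t_0=0$ and $t_{j+m}=t_j+mL$ in which every index is full. Conversely, if some sequence has $m$ consecutive full indices, then $\mathcal F$ is satisfiable.
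\end{lemma}

\begin{proof}
For the first claim, choose a true occurrence $v_j$ in clause $j$, periodically in $j$, and put $t_j=jL+a_{v_j}-a_{v_0}$.

For the converse, let $1,\dots,m$ be full. Write $t_j-t_{j-1}=L+a_{v_j}-a_{v_j'}$ with $\mathrm{cl}(v_j)=\mathrm{cl}(v_j')+1$. For $2\leq j\leq m$, the relation $t_j-t_{j-2}\in J_2$ and \eqref{eq:B3} give $v_j'=v_{j-1}$ or $v_j=v_{j-1}'$. Call $j$ \emph{forward} in the first case and \emph{backward} in the second.

If $j$ is forward and $j+1$ is backward, then
\[
t_{j+1}-t_{j-2}-3L=a_{v_j}+a_{v_{j+1}}-a_{v'_{j-1}}-a_{v'_{j+1}}.
\]
Relative to $\mathrm{cl}(v_j')$, the four clauses are $1,0,-1,-1$. As $m\geq3$, this contradicts \eqref{eq:B3} and $t_{j+1}-t_{j-2}\in J_3$. If $j$ is backward and $j+1$ is forward, the right side is instead $a_{v_{j-1}}+a_{v_{j+1}}-a_{v'_j}-a_{v'_{j+1}}$. Its clauses relative to $\mathrm{cl}(v_j)$ are $1,1,-1,0$, again a contradiction. So all indices have the same type.

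In the forward case, $v_1,\dots,v_m$ lie in distinct clauses and
\[
t_j-t_i=(j-i)L+a_{v_j}-a_{v_i}\in J_{j-i},\quad 1\leq i<j\leq m.
\]
Since $v_i\neq v_j$, the difference $a_{v_j}-a_{v_i}$ determines the pair, so $v_i$ and $v_j$ are compatible. These $m$ literals can therefore all be made true. In the backward case, $t_j-t_i=(j-i)L+a_{v_i'}-a_{v_j'}$, and the same argument applies to $v_1',\dots,v_m'$.
\end{proof}

\subsection{A recursion that tests the update times}

Let $\delta=p^{-4}$, $\tau=m-\frac1{2m}$ and $\theta=1-p^{-1}-\delta\tau$. Define $f_1,\dots,f_p$ by the identity
\begin{multline}
\sum_{j=1}^pf_jr_{s-j}=-\theta r_{s-1}-\frac1{pH}\sum_{j=1}^Hr_{s-j}\\
+\frac\delta2\sum_{l=1}^m(-1)^l\sum_{j\in J_l}(r_{s-j}-r_{s-j-1}). \label{eq:f}
\end{multline}
Then $f_p=0$, $\sum_j|f_j|\leq1+\delta p$ and $\theta^{3m}\geq3/4$. The first term of \eqref{eq:f} reverses the sign of the signal. The second causes a loss when updates are closer than $H$. The third can give a gain for each earlier update at a distance in some $J_l$.

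\begin{lemma}\label{lem:bounded}
Let $|r_s|\leq1$ for $-p\leq s<0$. At each $s\geq0$, let either $r_s=\sum_jf_jr_{s-j}$ (an update) or $r_s=r_{s-1}$ (a hold). If $\mathcal F$ is unsatisfiable, or if there are no holds, then $|r_s|\leq1.01$ for all $s$.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the update times. The first $3m$ updates raise the running maximum of $|r_s|$ by a factor of at most $(1+\delta p)^{3m}\leq1.01$. We show that no later update raises it.

Suppose that update $i>3m$ does. Put $y_j=(-1)^jr_{t_j}$ and $d_j=1-y_j$. After multiplying $r$ by a constant, we have $|r_s|\leq1$ for $s<t_i$ and $d_i<0$. For $i-3m<j\leq i$, identity \eqref{eq:f} gives
\begin{equation}
d_j=\theta d_{j-1}+p^{-1}(1-\bar y_j)+\delta(\tau-R_j), \label{eq:d}
\end{equation}
where
\begin{align*}
\bar y_j&=\frac{(-1)^{j-1}}H\sum_{s=1}^Hr_{t_j-s},\\
R_j&=\frac12\sum_{l=1}^m(-1)^{j+l}\sum_{s\in J_l}(r_{t_j-s}-r_{t_j-s-1}).
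\end{align*}
Here $d_{j-1}\geq0$, $\bar y_j\leq1$ and $|R_j|\leq p$. Thus $\theta d_{j-1}\leq d_j+\delta p$. Iterating backward from $d_i<0$ yields $d_j\leq4m\delta p\leq1$ for $i-3m\leq j\leq i$. Substituting this in \eqref{eq:d} gives
\begin{equation}
1-\bar y_j\leq5m\delta p^2<1/H. \label{eq:ybar}
\end{equation}

We claim that
\begin{equation}
t_j-t_{j-1}\geq H,\qquad i-3m+2\leq j\leq i. \label{eq:gap}
\end{equation}
Otherwise the average $\bar y_j$ contains the term $(-1)^{j-1}r_{t_{j-1}-1}=-y_{j-2}\leq0$, contrary to \eqref{eq:ybar}. If there are no holds, \eqref{eq:gap} is already a contradiction.

Now let $\mathcal F$ be unsatisfiable and $i-m<j\leq i$. By \eqref{eq:gap},
\[
t_j-t_{j-l-1}\geq(l+1)H\geq lL+\bar a,\qquad 1\leq l\leq m.
\]
So the window $t_j-J_l$ lies in $(t_{j-l-1},t_j)$. Its diameter is less than $H$, so it contains at most one update. Since $r$ changes only at updates, $R_j$ is at most the number of windows that contain one. In particular, $R_j\leq m$.

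The windows are disjoint, and window $l$ can contain only $t_{j-1},\dots,t_{j-l}$. If every window contains an update, then window $l$ contains $t_{j-l}$, and $j$ is full. By Lemma~\ref{lem:code}, at least one of our $m$ indices therefore has $R_j\leq m-1$. Iterating \eqref{eq:d} forward, we obtain
\[
d_i\geq\delta\sum_{j=i-m+1}^i\theta^{i-j}(\tau-R_j)\geq\delta\big(\theta^m-\tfrac12\big)>0,
\]
which contradicts $d_i<0$.
\end{proof}

\subsection{The plant and the gain}

Set $n=pN$ and
\[
\gamma=p^{-13},\quad\rho=1-\gamma,\quad g=\frac\gamma{4N},\quad\beta=1-\sum_{j=1}^p\rho^jf_j.
\]
Note that $|\beta|\leq3$. The plant has state $x_k=[\xi_{k-1},\dots,\xi_{k-n}]^\tr$ and is defined by
\begin{equation}
\sum_{j=0}^{N-1}\Big(1-\frac{\gamma j}N\Big)\xi_{k-j}=8Nu_k. \label{eq:plant}
\end{equation}
Let $Cx$ be the mean of the last $N$ entries of $x$, and let $\mathcal G_2=-g$. The pair $(A,B)$ is in controllable companion form, and $A$ is Schur by the Enestr\"om--Kakeya theorem. The static gain is positive, so Assumption~\ref{as:plant} holds.

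Define $K$ by requiring that, at an allowed instant, $u_k=-K\zeta_k$ produce
\begin{equation}
\xi_k=\sum_{j=1}^p\rho^jf_j\xi_{k-jN}+\beta z_{k+1}. \label{eq:allowed}
\end{equation}
This is a state feedback because $z_{k+1}=z_k-gCx_k$ at such an instant. Lemma~\ref{lem:opt} will show that $K=K^\star$ for a suitable $Q$. At a denied instant $u_k=u_{k-1}$, and subtracting two consecutive instances of \eqref{eq:plant} gives
\begin{equation}
\xi_k=\rho\,\xi_{k-N}+\frac\gamma N\sum_{j=1}^N\xi_{k-j}. \label{eq:denied}
\end{equation}

\subsection{Unsatisfiable formulas give resilience}

\begin{lemma}\label{lem:no}
If $\mathcal F$ is unsatisfiable, the loop with gain $K$ is exponentially stable under Assumption~\ref{as:dur} for every $T\geq10$ and $\kappa>0$. For every $\mathcal F$, the loop without attack satisfies
\begin{equation}
\nu(\zeta_k)\leq2p\exp(-0.45gk)\,\nu(\zeta_0), \label{eq:nominal}
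\end{equation}
where $\nu(\zeta)^2=|x|^2/N+z^2$.
\end{lemma}

\begin{proof}
Let $M_0$ and $M_1$ be the $p\times p$ companion matrices of $r_s=\sum_j\rho^jf_jr_{s-j}$ and $r_s=\rho r_{s-1}$, acting on $[r_{s-1},\dots,r_{s-p}]^\tr$. Define
\[
|y|_*=\sup_{i\geq0,\ \sigma}\rho^{-i}|M_{\sigma_i}\cdots M_{\sigma_1}y|_\infty.
\]
Here each $\sigma_j$ ranges over $\{0,1\}$ if $\mathcal F$ is unsatisfiable, and equals $0$ otherwise. Lemma~\ref{lem:bounded}, applied to $\rho^{-s}r_s$, shows that
\begin{equation}
|y|_\infty\leq|y|_*\leq1.01\rho^{-p}|y|_\infty. \label{eq:star}
\end{equation}
Each admitted $M_\sigma$ contracts $|\cdot|_*$ by the factor $\rho$.

Split $\chi\in\mathbb R^n$ into the $N$ vectors $\chi^{(i)}=[\chi_i,\chi_{i+N},\dots,\chi_{i+(p-1)N}]^\tr$. For $q\in\{1,2\}$, put
\[
\|\chi\|_q=\Big(\frac1N\sum_{i=1}^N\big(\rho^{i/N-1}|\chi^{(i)}|_*\big)^q\Big)^{1/q}.
\]
Each weighted norm in this sum lies between $|\chi^{(i)}|_\infty$ and $1.1|\chi^{(i)}|_\infty$. Hence $\|\one\|_q\leq1.1$. Also, the mean of the first $N$ entries of $\chi$, and that of the last $N$, are at most $\|\chi\|_q$ in modulus. The map
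\[
\mathcal S_\sigma:(\chi^{(1)},\dots,\chi^{(N)})\mapsto(M_\sigma\chi^{(N)},\chi^{(1)},\dots,\chi^{(N-1)})
\]
contracts $\|\cdot\|_q$ by the factor $\rho^{1/N}\leq1-4g$.

Along a solution, write $\chi(k)=x_k-z_k\one$ and
\begin{align*}
\chi'&=x_k-z_{k+1}\one=\chi(k)+ge_{\ell(k)}\one,\\
W_k&=|z_k|+\tfrac12\|\chi(k)\|_q.
\end{align*}
Then $|e_k|\leq|z_k|+\|\chi(k)\|_q\leq2W_k$. At an allowed instant, \eqref{eq:allowed} reads $\chi(k+1)=\mathcal S_0\chi'$. Therefore
\begin{align*}
|z_{k+1}|&\leq(1-g)|z_k|+g\|\chi(k)\|_q,\\
\|\chi(k+1)\|_q&\leq(1-2.9g)\|\chi(k)\|_q+1.1g|z_k|,
\end{align*}
which implies
\begin{equation}
W_{k+1}\leq(1-0.45g)W_k. \label{eq:Wa}
\end{equation}
For $q=2$, we have $|\chi|/\sqrt{pN}\leq\|\chi\|_2\leq1.1|\chi|/\sqrt N$. It follows that $W_k\leq\sqrt p\,\nu(\zeta_k)$ and $\nu(\zeta_k)\leq2\sqrt p\,W_k$. This proves \eqref{eq:nominal}.

Now let $\mathcal F$ be unsatisfiable and $q=1$. At a denied instant, \eqref{eq:denied} reads
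\[
\chi(k+1)=\mathcal S_1\chi'+\Big(\frac\gamma N\sum_{j=1}^N\chi'_j\Big)\mathbf e_1.
\]
Since $\|\mathbf e_1\|_1\leq1.1/N$, the last term has norm at most $4.4g\|\chi'\|_1$. Thus $\|\chi(k+1)\|_1\leq(1+0.4g)\|\chi'\|_1$, and
\begin{equation}
W_{k+1}\leq(1+0.4g)\big(W_k+3.1gW_{\ell(k)}\big). \label{eq:Wd}
\end{equation}
If an allowed instant $t$ is followed by $d$ denied ones, \eqref{eq:Wa} and \eqref{eq:Wd} give
\begin{align*}
W_{t+d+1}&\leq(1+0.4g)^d(1-0.45g+3.1gd)W_t\\
&\leq\exp\big(g(3.5d-0.45)\big)W_t.
\end{align*}
Multiply these bounds over $[0,k)$, which contains at most $\kappa+k/10$ denied instants. The result is
\[
W_k\leq\exp(3.95g\kappa-0.055gk)W_0.
\]
\end{proof}

\subsection{Satisfiable formulas give a sparse attack}

\begin{lemma}\label{lem:yes}
If $\mathcal F$ is satisfiable, an $N$-sparse attack produces an unbounded solution of the loop with gain $K$.
\end{lemma}

\begin{proof}
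Take $(t_i)$ from Lemma~\ref{lem:code}, so that $H<t_{i+1}-t_i\leq p$. Deny the instants $sN\geq0$ with $s\notin\{t_i\}$. This attack is $N$-sparse.

For $k\in\mathbb Z$, let $i(k)$ be the index $i$ with $t_iN\leq k<t_{i+1}N$. Put $\mu=1+\delta/(4m)$ and $z_0=0$. For $k<0$, put $\xi_k=(-\mu)^{i(k)}$ if $N$ divides $k$, and $\xi_k=0$ otherwise. Let $y_i=(-1)^i\xi_{t_iN}$. We prove by induction on $k$ that, with $i=i(k)$,
\begin{gather}
\mu\leq y_i/y_{i-1}\leq1+\delta/m,\qquad|\xi_k|\leq2y_i, \label{eq:ind1}\\
|\xi_k-(-1)^iy_i|\leq4\gamma(s-t_i)y_i\quad\text{if }k=sN. \label{eq:ind2}
\end{gather}
This suffices, since it implies $y_i\to\infty$.

The claims hold for $k<0$. Assume that they hold before some $k\geq0$, and put $Y=y_{i(k-1)}$. For $i\leq i(k-1)$, we have $\sum_{j\leq i}y_j\leq\frac\mu{\mu-1}y_i\leq p^5y_i$. Each value of $i(\cdot)$ is taken at most $p$ times in each residue class modulo $N$. For $0\leq k'\leq k$, we have $|e_{\ell(k')}|\leq2y_{i(k'-1)}$. Summing the increments of $z$ gives
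\begin{equation}
|z_{k'+1}|\leq2gNp^6y_{i(k'-1)}\leq p^{-7}y_{i(k'-1)}. \label{eq:z}
\end{equation}
There are three cases.

\emph{Case 1: $N$ does not divide $k$.} The residue class of $k$ starts from zero and always obeys \eqref{eq:allowed}. By \eqref{eq:star}, powers of $M_0$ increase $|\cdot|_\infty$ by a factor of at most $1.1$. Summing the forcing terms with \eqref{eq:z} yields $|\xi_k|\leq3.3p^{-7}p^6Y\leq Y$.

\emph{Case 2: $k$ is denied.} Then $i(k)=i(k-N)$, and \eqref{eq:denied} gives $|\xi_k-\xi_{k-N}|\leq4\gamma Y$. This proves \eqref{eq:ind2}, and hence $|\xi_k|\leq2Y$.

\emph{Case 3: $k=t_iN$.} Here $Y=y_{i-1}$. In \eqref{eq:allowed}, replace each $\rho^j$ by $1$, replace $\xi_{sN}$ by $(-1)^jy_j$ for $t_j\leq s<t_{j+1}$, and omit $\beta z_{k+1}$. By \eqref{eq:ind1}--\eqref{eq:z}, the total error $\Delta$ satisfies
\[
|\Delta|\leq(12\gamma p+3p^{-7})Y\leq4p^{-7}Y.
\]
The substituted signal is constant over the last $H$ values of $s$. Its only jump in the window $t_i-J_l$ is at $t_{i-l}$. Thus \eqref{eq:f} gives
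\[
y_i=(1-\delta\tau)Y+\frac\delta2\sum_{l=1}^m(y_{i-l}+y_{i-l-1})+(-1)^i\Delta.
\]
By \eqref{eq:ind1}, $(1-\delta)Y\leq y_{i-l}\leq Y$ for $1\leq l\leq m+1$. Hence
\[
\Big|\frac{y_i}Y-1-\frac\delta{2m}\Big|\leq m\delta^2+4p^{-7}\leq\frac\delta{4m}.
\]
This proves \eqref{eq:ind1}, and \eqref{eq:ind2} holds by the definition of $y_i$.
\end{proof}

\subsection{Optimality of the gain and the size of $T^\star$}

\begin{lemma}\label{lem:opt}
One can compute in polynomial time a rational change of plant coordinates, and rational $Q\succ0$ and $P^\star$, such that $K^\star=K$ and $N\leq T^\star=O(p^{32}N\log(pN))$.
\end{lemma}

\begin{proof}
In this proof, subscripts on $x$ denote its entries. Introduce the coordinates
\begin{align*}
\phi&=x_1-\sum_{j=1}^{p-1}\rho^jf_jx_{1+jN}-\beta z,\\
\psi&=\big[x_2/\sqrt N,\dots,x_n/\sqrt N,\ z\big]^\tr.
\end{align*}
They satisfy
\begin{equation}
|x_1|\leq|\phi|+3\sqrt N|\psi|,\quad|x|^2\leq11N(\phi^2+|\psi|^2). \label{eq:coord}
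\end{equation}
Since $f_p=0$, the equation $\zeta^+=\bar A\zeta+\bar Bu$ becomes
\[
\phi^+=8N(u+K\zeta),\qquad\psi^+=\Psi\psi+\mathbf e_1\phi/\sqrt N,
\]
with a rational matrix $\Psi$.

The subspace $\phi=0$ is invariant under $u=-K\zeta$. On it, $|\psi|\leq\nu(\zeta)\leq4|\psi|$ by \eqref{eq:coord}. So \eqref{eq:nominal} gives $|\Psi^k|\leq8p\exp(-0.45gk)$. The solution of $\Pi-\Psi^\tr\Pi\Psi=I$ therefore satisfies
\[
|\Pi|\leq100p^2/g\leq\bar\pi\coloneqq p^{16}N.
\]
It is rational and is found by Gaussian elimination. By Young's inequality,
\begin{align}
|\psi^+|_\Pi^2&\leq\Big(1+\frac1{2\bar\pi}\Big)\big(|\psi|_\Pi^2-|\psi|^2\big)+(1+2\bar\pi)\frac{\bar\pi\phi^2}N\nonumber\\
&\leq|\psi|_\Pi^2-\tfrac12|\psi|^2+3\bar\pi^2\phi^2/N. \label{eq:young}
\end{align}

Let $U(x)=\frac1{8N}\sum_{j=0}^{N-1}(1-\gamma j/N)x_{j+1}$. By \eqref{eq:plant}, $U(x^+)=u$. By \eqref{eq:coord}, $U(x)^2\leq|x|^2/(64N)\leq\frac14(\phi^2+|\psi|^2)$. With $\Gamma=4\bar\pi^2/N$, define
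\begin{align*}
\zeta^\tr P\zeta&=\Gamma\phi^2+|\psi|_\Pi^2-U(x)^2,\\
\zeta^\tr Q\zeta&=\zeta^\tr P\zeta-|\psi^+|_\Pi^2.
\end{align*}
The second form is well defined because $\psi^+$ does not depend on $u$. From \eqref{eq:young},
\begin{equation}
\tfrac14(\phi^2+|\psi|^2)\leq\zeta^\tr Q\zeta\leq\zeta^\tr P\zeta\leq\Gamma(\phi^2+|\psi|^2). \label{eq:sandwich}
\end{equation}
Furthermore, for every $u$,
\[
|\zeta|_Q^2+u^2+|\zeta^+|_P^2=|\zeta|_P^2+64N^2\Gamma(u+K\zeta)^2.
\]
So \eqref{eq:ric} holds with $P^\star=P$ and $K^\star=K$.

As the new plant state, take $\hat x=[\phi+\beta z,\ x_2/\sqrt N,\dots,x_n/\sqrt N]^\tr$. This is an invertible linear function of $x$ alone. The forms $|\hat x|^2+z^2$ and $\phi^2+|\psi|^2$ agree within a factor of $16$. In the new coordinates, \eqref{eq:sandwich} gives
\[
\lambda_{\min}(P^\star)\geq\lambda_{\min}(Q)\geq\tfrac1{64},\quad\lambda_{\max}(P^\star)\leq64p^{32}N.
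\]
All matrices in $\alpha_1$ and $\alpha_2$ have norm at most $(pN)^{O(1)}$. Hence
\[
T^\star\leq1+\omega_1^{-1}\log(1+\omega_2)=O(p^{32}N\log(pN)).
\]

For the lower bound, start the loop without attack from the second unit vector. Then $\hat x_{k+2}=1$ at each time $k\leq n-2$. The optimal cost is thus at least $(n-1)\lambda_{\min}(Q)$, and $\omega_1\leq1/(n-1)$. Since $\bar A$ has the eigenvalue $1$, we also have $\alpha_1\geq2|\bar A^\tr P^\star\bar A|\geq2\lambda_{\min}(P^\star)$, so $\omega_2\geq2$. By \eqref{eq:Tstar}, $T^\star\geq n-1\geq N$.
\end{proof}

A change of plant coordinates does not affect stability under any attack. Since $n=pN$ and $p=O(m^9)$, Lemmas~\ref{lem:no}--\ref{lem:opt} prove Theorem~\ref{th:main}.

\section{Discussion}\label{sec:discussion}

The two cases of Theorem~\ref{th:main} are far apart. In one, the attacker may deny a tenth of all packets, at any frequency and with any burst allowance $\kappa$. In the other, the attacker never denies more than one packet in $N$. Knowledge of the attack frequency or the burst length therefore does not remove the obstruction.

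Part 2) of Corollary~\ref{cor} applies to linear matrix inequalities, multiple Lyapunov functions and sum-of-squares proofs, provided that their certificates are rational and of polynomial bit length. Part 1) also applies to a deterministic polynomial-time learning algorithm, because its experiments can be simulated from the model. The difficulty persists after $P^\star$ and $K^\star$ have been learned exactly.

Both theorems concern the worst case. Theorem~\ref{th:sharp} uses a strongly unstable plant. Theorem~\ref{th:main} uses plants of order at least $N$, and its exponents and the constant $10$ have not been optimized. Neither theorem prevents a much better bound for a particular low-order plant, such as the pendulum of \cite{source}. They also do not cover actuators that predict the input during an attack \cite{feng}.

\section{Conclusion and Future Works}\label{sec:conc}

We have examined how far the duration bound of \cite{source} can be improved for single-input optimal regulators with held data and constant references. No uniform improvement by a constant factor is possible. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time analysis reduces $T^\star$ to $(T^\star)^{1-\varepsilon}$ on all the regulators that in fact withstand $T=10$.

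It remains open whether the gap in Corollary~\ref{cor} can be widened to a constant multiple of $T^\star$, and how well the threshold can be approximated in polynomial time for plants of fixed order.

\end{document}
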